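\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Neural networks in variable Lebesgue spaces]{An Elementary Approach to Neural Network Approximation\\ in Variable Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capel and Oc\'ariz characterized the functions that shallow neural networks can approximate in a variable Lebesgue space with unbounded exponent. We give a short, self-contained proof of their theorem. It rests on dominated convergence and on one change of variables, which expresses the hat function through dilations of a smoothed activation function. It uses neither duality, nor Fourier analysis, nor any earlier universal approximation theorem. The printed statement has exceptions on the whole line and on open half-lines. We identify them exactly and prove the statement in every other case.
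\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A basic question about an artificial neural network is which functions it can approximate. For one hidden layer and a compact domain, the answer is the \emph{Universal Approximation Theorem} of \cite{Cyb89,Fun89,HSW89}. It was extended to bounded non-constant activation functions in \cite{Hor91} and to non-polynomial ones in \cite{LLPS93}; see the survey \cite{Pin99}.

On an unbounded domain, the network must also be controlled at infinity. This has been done for the uniform norm \cite{Ito92,CCL95,vN24}, for Lebesgue norms \cite{WQ19} and for weighted norms \cite{NS24}. Variable Lebesgue spaces were studied by Capel and Oc\'ariz \cite{CO20} and, for bounded exponents, again in \cite{INST25}. The main result of \cite{CO20}, its Theorem 5.10, concerns an unbounded exponent on an unbounded interval. It states that a function can be approximated exactly when it differs by a constant from a limit of compactly supported functions.

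The proof in \cite{CO20} approximates on a compact set and then repairs the tail with a second network. It draws on the Hahn--Banach theorem, the description of the dual of $\Lp$, results of \cite{ACCO19} on a quotient norm, and a uniform approximation result on $\R$ that is stated only for continuous activations \cite[Proposition 4.5]{CO20}. Underneath lies Hornik's theorem that bounded non-constant functions are discriminatory \cite[Theorem 5]{Hor91}, whose proof uses the Fourier transform and the ideal theory of $L^1(\R)$.

The closest later result we know is van Nuland's description of the uniform closure of the networks with an activation in $C_0(\R)$ \cite[Lemma 3.1]{vN24}. It can be used to shorten the argument, but it is itself deduced from the Hahn--Banach, Riesz and Hornik theorems. The proof of the discriminatory property for monotone activations in \cite[Lemma 3.2]{INST25} also uses the Fourier transform. There is a classical elementary method, in which steep neurons imitate step functions \cite{Cyb89,CCL95}. However, it needs the limits of the activation at $+\infty$ and $-\infty$ to differ, and the theorem of \cite{CO20} does not assume this.

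In this paper we give a \textbf{direct real-variable proof}, which treats all the activation functions allowed in \cite{CO20} at once, whether or not they are continuous and whether or not their limits agree. Duality and Hornik's theorem are replaced by the single identity \eqref{eq:hat} below. No repair of the tail is needed, and the converse implication reduces to the fact that finite-dimensional subspaces are closed. The only tools are textbook facts about the Lebesgue integral and normed spaces.

The paper is organized as follows. Section \ref{sec:main} describes the result and the idea of the proof. Section \ref{sec:prelim} contains the definitions and a dominated convergence lemma. Section \ref{sec:UA} proves the identity and a smoothing lemma. Section \ref{sec:var} proves the theorem and determines its exceptions.

\section{Main results}\label{sec:main}

Throughout the paper we work under the hypotheses of \cite[Theorem 5.10]{CO20}:
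\begin{itemize}
\item[(H1)] $\Omega\subseteq\R$ is an unbounded interval, and $p:\Omega\to[1,+\infty)$ is measurable, unbounded, bounded on compact subsets of $\Omega$, and such that $L^\infty(\Omega)\subset\Lp(\Omega)$.
\item[(H2)] $\sigma$ is a non-constant element of $L^\infty(\R)$ with finite limits $c_+$ at $+\infty$ and $c_-$ at $-\infty$.
\end{itemize}
Write $H_\sigma$ for the space of shallow networks with activation $\sigma$, and $\|[f]\|_Q$ for the distance in $\Lp(\Omega)$ from $f$ to the compactly supported functions. The theorem of Capel and Oc\'ariz asserts that two properties of $f\in\Lp(\Omega)$ are equivalent:
\begin{itemize}
\item[(A)] $f$ lies in the closure of $H_\sigma$ in $\Lp(\Omega)$.
\item[(B)] $\|[f-\beta\id_\Omega]\|_Q=0$ for some $\beta\in\R$.
\end{itemize}

Their proof begins by reducing to $\Omega=[1,+\infty)$. This is legitimate for closed half-lines, but on other intervals the statement can fail (Example \ref{ex:false}). On $\R$, a network may have two different limits. On an open half-line, $p$ may grow too fast at the finite endpoint. The condition that rules out the second problem is
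\begin{equation}\label{eq:E}\tag{E}
\int_{\Omega\cap[-R,R]}\lambda^{p(x)}\dd x<+\infty\qquad\text{for all }\lambda,R>0 .
\end{equation}
It follows from (H1) when $\Omega$ is a closed half-line or $\R$. It also holds on an open half-line if $p$ is bounded near the endpoint.

\begin{theorem*}
Assume \textup{(H1)} and \textup{(H2)}. Then \textup{(A)} and \textup{(B)} are equivalent on every closed half-line. On an open half-line they are equivalent if, and only if, \eqref{eq:E} holds. On $\R$ they are equivalent if, and only if, $c_+=c_-$.
\end{theorem*}

The positive statements are Theorem \ref{thm:main}, which also gives the correct characterization on $\R$ when $c_+\ne c_-$. The negative ones are Proposition \ref{prop:sharp}, which is not needed for the positive part.

The idea of the proof is the following. Smoothing and differentiating $\sigma$ produces a function $\tau\neq0$ that vanishes at infinity. After a translation and a change of sign, $\tau$ has a positive maximum at $0$. Then, with $x_+=\max\{x,0\}$,
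\begin{equation}\label{eq:hat}
\boxed{\;\int_0^\infty\frac{2\tau(wx)-\tau(wx+w)-\tau(wx-w)}{w^2}\dd w=\kappa\,(1-|x|)_+\,,\qquad
\kappa=\int_\R\frac{\tau(0)-\tau(t)}{t^2}\dd t .\;}
\end{equation}
The left-hand side is a uniform limit of networks with activation $\tau$, and $\kappa>0$ because $\tau(0)$ is the maximum. So the hat function can be approximated, and linear interpolation does the rest.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

\begin{defi}
For $\sigma:\R\to\R$, the space $H_\sigma$ of \emph{shallow neural networks} is the linear span of the functions $x\mapsto\sigma(wx+b)$ with $w,b\in\R$. We use the same symbol for their restrictions to $\Omega$.
\end{defi}

On $\R$, the space $H_\sigma$ is invariant under the substitutions $x\mapsto wx+b$. If $\sigma\ne0$, it contains the constants (take $w=0$).

In (H2), non-constant is meant in the sense of $L^\infty$: $\sigma$ is not almost everywhere equal to a constant. Changing $\sigma$ on a null set does not change $H_\sigma$ modulo null functions, so we take $\sigma$ to be bounded everywhere.

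\subsection{Variable Lebesgue spaces}

We refer to \cite{CF13} for background, although only the definitions will be used.

\begin{defi}
The space $\Lp(\Omega)$ consists of the measurable $f:\Omega\to\R$ for which the norm
\[
\|f\|_{p(\cdot)}=\inf\Big\{\mu>0:\int_\Omega\big(|f(x)|/\mu\big)^{p(x)}\dd x\le1\Big\}
\]
is finite. The subspace $\Lp_c$ consists of those $f$ that vanish outside a compact subset of $\Omega$, and $X_0$ denotes its closure. The \emph{quotient norm} on $\Lp(\Omega)/X_0$ is $\|[f]\|_Q=\inf\{\|f-v\|_{p(\cdot)}:v\in\Lp_c\}$.
\end{defi}

Thus (B) says that $f\in X_0+\R\id_\Omega$. By (H1), uniform convergence implies convergence in norm, since
\begin{equation}\label{eq:sup}
\|u\|_{p(\cdot)}\le\|\id_\Omega\|_{p(\cdot)}\,\|u\|_\infty .
\end{equation}
Let $B_0(\Omega)$ be the space of bounded measurable functions on $\Omega$ that tend to $0$ as $|x|\to\infty$. The next lemma is the usual dominated convergence argument for modular spaces.

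\begin{lemma}\label{lem:DCT}
Assume \textup{(H1)} and \eqref{eq:E}. Let $u_n$ be measurable functions with $u_n\to u$ almost everywhere on $\Omega$ and $|u_n|\le h$, where $h\in\Lp_c$ or $h\in B_0(\Omega)$. Then $\|u_n-u\|_{p(\cdot)}\to0$.
\end{lemma}

\begin{proof}
We claim that $(\lambda h)^p$ is integrable for every $\lambda>0$. If $h\in\Lp_c$, take $\mu>\|h\|_{p(\cdot)}$. Then $(\lambda h)^p=(\lambda\mu)^p(h/\mu)^p$, where the first factor is bounded on the support of $h$ and the second is integrable. If $h\in B_0(\Omega)$, take $\mu>\|\id_\Omega\|_{p(\cdot)}$. Outside a bounded set, $(\lambda h)^p\le\mu^{-p}$, which is integrable, and on that set we use \eqref{eq:E}.

Given $\varepsilon>0$, Lebesgue's theorem with the majorant $(2h/\varepsilon)^p$ now gives $\int_\Omega(|u_n-u|/\varepsilon)^p\to0$. Hence $\|u_n-u\|_{p(\cdot)}\le\varepsilon$ for large $n$.
\end{proof}

\section{Universal approximation on the real line}\label{sec:UA}

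The two results of this section do not involve the exponent.

\subsection{Smooth activation functions}

The following statement is a special case of \cite[Proposition 4.5]{CO20} and of \cite[Lemma 3.1]{vN24}. Our contribution is its proof.

\begin{prop}\label{prop:hat}
Let $\tau\in C^2(\R)$ be non-zero, vanish at infinity and have a bounded second derivative. Then every $f\in C_c(\R)$ is a uniform limit on $\R$ of elements of $H_\tau$.
\end{prop}

\begin{proof}
Replacing $\tau$ by $\pm\tau(\cdot+a)$ does not change $H_\tau$, so we may assume that $\tau(0)=\max\tau>0$. The continuous function $\psi=\tau(0)-\tau$ is non-negative, bounded, not identically zero, and $O(t^2)$ at $t=0$. Therefore the integrals $\kappa_\pm=\int_0^\infty\psi(\pm t)\,t^{-2}\dd t$ are finite, and $\kappa=\kappa_++\kappa_->0$. The substitution $t=w|x|$ gives
\[
J(x):=\int_0^\infty\frac{\psi(wx)}{w^2}\dd w=\kappa_+\,x_++\kappa_-\,(-x)_+=\kappa\,x_+-\kappa_-\,x .
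\]
The second difference of $x$ is zero, and that of $x_+$ is the hat function $\Lambda(x)=(1-|x|)_+$. Thus
\[
J(x+1)-2J(x)+J(x-1)=\kappa\,\Lambda(x),
\]
which is \eqref{eq:hat}.

Let $D_w\in H_\tau$ be the numerator in \eqref{eq:hat}, viewed as a function of $x$. By Taylor's formula and the trivial bound,
\[
\|D_w\|_\infty\le\min\{w^2\|\tau''\|_\infty,\;4\|\tau\|_\infty\}.
\]
So restricting the integral to $[\delta,1/\delta]$ changes it by $O(\delta)$, uniformly in $x$. On that interval $w\mapsto D_w$ is continuous for the uniform norm, because $\tau$ is uniformly continuous and vanishes at infinity. Hence the Riemann sums, which belong to $H_\tau$, converge uniformly on $\R$.

It follows that $\Lambda$ lies in the uniform closure of $H_\tau$. So do the finite sums $\sum_{k\in\mathbb Z}f(k/n)\Lambda(nx-k)$. These are the piecewise linear interpolants of $f$, and they converge to $f$ uniformly.
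\end{proof}

\begin{remark}
The ingredients of \eqref{eq:hat} are classical. For $\tau=\cos$, the same computation gives Fej\'er's integral for the hat function, and it is well known that the hat function is a second difference of the rectifier. Integration over dilations appears in Calder\'on's reproducing formula and in integral representations of networks \cite{Fun89,SM17}, where the normalizing constant is controlled through the Fourier transform. Here the constant is $\pi(-\Delta)^{1/2}\tau(0)$, and its positivity is the familiar maximum principle for the half-Laplacian. We do not know of an earlier use of this observation for universal approximation.
\end{remark}

\subsection{Measurable activation functions}

We pass from $\sigma$ to a smooth activation by convolution, a device taken from \cite{LLPS93,Pin99}. A kernel of integral zero gives control at infinity.

\begin{lemma}\label{lem:smooth}
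Assume \textup{(H2)}. There are a function $\tau$ as in Proposition \ref{prop:hat} and networks $g_n\in H_\sigma$ such that $g_n\to\tau$ almost everywhere and $\sup_n|g_n|\in B_0(\R)$.
\end{lemma}

\begin{proof}
The mollifications of $\sigma$ converge to it in $L^1_{\mathrm{loc}}$, so $\sigma*\varphi$ is non-constant for some smooth $\varphi$ supported in $[-1,1]$. Its derivative $\tau=\sigma*\varphi'$ is smooth and non-zero, and $\tau''=\sigma*\varphi'''$ is bounded. Put
\[
g_n(x)=\int_{-1}^1\sigma\Big(x-\frac{\lfloor nt\rfloor}{n}\Big)\varphi'(t)\dd t .
\]
This is a finite linear combination of translates of $\sigma$, so $g_n\in H_\sigma$. Since $\int\varphi'=0$,
\[
\max\{|\tau(x)|,|g_n(x)|\}\le\|\varphi'\|_1\sup_{|t|\le1}|\sigma(x-t)-\sigma(x)| .
\]
By (H2), the right-hand side is bounded and tends to $0$ as $|x|\to\infty$. Finally, for every $R>0$, the continuity of translations in $L^1$ gives
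\[
\int_{-R}^R|g_n-\tau|\le\|\varphi'\|_1\sup_{0\le s\le1/n}\int_{-R-1}^{R+1}|\sigma(y+s)-\sigma(y)|\dd y\longrightarrow0 .
\]
So a subsequence of $(g_n)$ converges to $\tau$ almost everywhere.
\end{proof}

\section{Approximation in variable Lebesgue spaces}\label{sec:var}

\subsection{Characterization of the approximable functions}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}. If $\Omega$ is an open half-line, assume also \eqref{eq:E}. Let $f\in\Lp(\Omega)$.
\begin{itemize}
\item[(i)] If $\Omega$ is a half-line, or if $c_+=c_-$, then \textup{(A)} and \textup{(B)} are equivalent.
\item[(ii)] If $\Omega=\R$ and $c_+\neq c_-$, then \textup{(A)} holds if, and only if, $\|[f-\beta\id_\Omega-\gamma\sigma]\|_Q=0$ for some $\beta,\gamma\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition \eqref{eq:E} holds in all these cases, so Lemma \ref{lem:DCT} applies. Let $V$ be the closure of $H_\sigma$ in $\Lp(\Omega)$. Put $F=\R\id_\Omega$ in case (i) and $F=\R\id_\Omega+\R\sigma$ in case (ii). We must show that
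\[
V=X_0+F .
\]

First we prove \underline{$V\subseteq X_0+F$}. Every network is bounded and has the same limits at the infinite ends of $\Omega$ as some element of $F$. Hence $H_\sigma\subseteq B_0(\Omega)+F$. If $u\in B_0(\Omega)$ and the compact intervals $K_n$ increase to $\Omega$, then $u\id_{K_n}\to u$ in norm by Lemma \ref{lem:DCT}. So $B_0(\Omega)\subseteq X_0$, and $H_\sigma\subseteq X_0+F$. This last space is closed, being the preimage of a finite-dimensional subspace of $\Lp(\Omega)/X_0$.

Now we prove \underline{$X_0+F\subseteq V$}. As $F\subseteq H_\sigma$ and $V$ is a closed subspace, it suffices to show that $\Lp_c\subseteq V$. Take $\tau$ and $g_n$ from Lemma \ref{lem:smooth}. For $w\ne0$, the networks $g_n(wx+b)$ converge to $\tau(wx+b)$ in norm, by Lemma \ref{lem:DCT}. Since $V$ also contains the constants, $H_\tau\subseteq V$. By Proposition \ref{prop:hat} and \eqref{eq:sup}, $V$ contains the restriction to $\Omega$ of every function in $C_c(\R)$.

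Let $u\in\Lp_c$, extended by zero to $\R$. If $u$ is bounded, the averages $n\int_x^{x+1/n}u$ belong to $C_c(\R)$, converge to $u$ almost everywhere, and are dominated by $\|u\|_\infty\id_{[-R,R]}$ for some $R$. So $u\in V$ by Lemma \ref{lem:DCT}. For general $u$, the same lemma with $h=|u|$ shows that the bounded functions $u\id_{\{|u|\le n\}}$ converge to $u$ in norm. Thus $u\in V$.
\end{proof}

\begin{remark}
If $c_+\neq c_-$, the classical steep-neuron argument \cite{Cyb89,CCL95} can take the place of Section \ref{sec:UA}. Indeed, for $a<b$, Lemma \ref{lem:DCT} shows that $\sigma(n(x-a))-\sigma(n(x-b))$ converges in norm to $(c_+-c_-)\id_{(a,b)}$, and step functions approximate $C_c(\R)$ uniformly. If $c_+=c_-$, this limit is zero. The identity \eqref{eq:hat} covers both situations.
\end{remark}

\begin{remark}
The extension to the rectifier $r(x)=x_+$ in \cite[Remark 5.11]{CO20} also follows. On a half-line satisfying (H1) and \eqref{eq:E}, the closure of $H_r\cap\Lp(\Omega)$ is $X_0+\R\id_\Omega$. For one inclusion, apply the theorem to $\sigma(x)=r(x)-r(x-1)$. For the other, an element of $H_r$ is continuous on $\R$ and eventually affine. If it lies in $\Lp(\Omega)$, it must be eventually constant on $\Omega$, so it belongs to $B_0(\Omega)+\R\id_\Omega$.
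\end{remark}

\subsection{Negative results}

It remains to check that Theorem \ref{thm:main}(i) covers every case in which the statement of \cite{CO20} is true.

\begin{prop}\label{prop:sharp}
Assume \textup{(H1)} and \textup{(H2)}, and suppose that every element of $H_\sigma$ satisfies \textup{(B)}. Then \eqref{eq:E} holds, and if $\Omega=\R$, then $c_+=c_-$.
\end{prop}

\begin{proof}
Let $u\in X_0$ and $\lambda>0$. Choosing $v\in\Lp_c$ with $\|u-v\|_{p(\cdot)}<1/\lambda$, we find a compact $K\subset\Omega$ such that
\begin{equation}\label{eq:tail}
\int_{\Omega\setminus K}(\lambda|u(x)|)^{p(x)}\dd x\le1 .
\end{equation}
In particular, $\{|u|\ge1/\lambda\}$ has finite measure. So the constant $\beta$ that (B) assigns to a network equals its limit at each infinite end of $\Omega$. If $\Omega=\R$, the network $\sigma$ gives $c_+=c_-$.

Condition \eqref{eq:E} is in question only on an open half-line. After a translation and possibly a reflection, we may take $\Omega=(0,+\infty)$. Then $\sigma(\cdot+b)-c_+\in X_0$ for every $b$. Choose $\eta>0$ such that $S=\{|\sigma-c_+|\ge\eta\}$ has positive measure, and fix $\lambda>0$. By \eqref{eq:tail} with $\lambda/\eta$ in place of $\lambda$, and since $p$ is bounded on $K$,
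\[
G(b):=\int_0^\infty\id_S(x+b)\,\lambda^{p(x)}\dd x<+\infty\qquad\text{for every }b\in\R .
\]
Hence $G$ is bounded on some $T\subseteq S$ with $0<|T|<+\infty$. We average over $T$, as in the proof of Jeulin's lemma in probability \cite{Jeu80}. Tonelli's theorem gives
\[
\int_0^\infty|T\cap(S-x)|\,\lambda^{p(x)}\dd x=\int_TG(b)\dd b<+\infty .
\]
As $x\to0$, we have $|T\cap(S-x)|\ge|T\cap(T-x)|\to|T|>0$. So $\lambda^p$ is integrable near $0$, which proves \eqref{eq:E}.
\end{proof}

\begin{ex}\label{ex:false}
Both exceptions occur. Let $\sigma=\tanh$, and take either $\Omega=\R$ with $p(x)=1+|x|$, or $\Omega=(0,+\infty)$ with $p(x)=x+1/x$. In both cases $\int_\Omega e^{-p}\le1$, so (H1) holds. In the first case $c_+\ne c_-$, and in the second $\int_0^12^{p}=+\infty$. By Proposition \ref{prop:sharp}, in each case some network fails (B), although it trivially satisfies (A).
\end{ex}

\end{document}
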